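# Nonparametric Autoregression with Serially Dependent Errors-in-Variables of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Markov chain is observed with additive errors that are independent of the chain, serially dependent, and of entirely unknown law. We assume that their $\alpha$-mixing coefficients are $o(\lambda^j)$, where $\lambda$ is the geometric rate at which the chain forgets its past. We prove that the observations determine the laws of the chain and of the errors, up to location, within each of three nonparametric classes of chains with a compact transition operator and an exponential moment. These are a reversible class containing the sampled scalar diffusions with discrete spectrum, a class of analytic chains on a given interval or half-line, and the smooth positive chains on $[0,1]$ with strictly increasing likelihood ratio. In the last class, under a geometric gap between the two mixing rates, we estimate the transition density and all conditional moments almost surely and uniformly. The rate is logarithmic with no further condition on the errors, and polynomial when two consecutive errors are jointly ordinary smooth. Identification can fail if $o(\lambda^j)$ is weakened to $O(\lambda^j)$.

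**Keywords:** Deconvolution, dependent errors, unknown error law, $\alpha$-mixing, autoregression function, identification, uniform convergence.

## 1 Introduction

Suppose that $\{X_i\}$, $i\ge1$, is a strictly stationary Markov chain in $\mathbb R^d$, of which we see only

$$S_i=X_i+\epsilon_i. \tag{1}$$

The error process $\{\epsilon_i\}$ is strictly stationary and independent of the chain, and no part of its law is known. For instance, $X_i$ may be an income and $S_i$ the amount reported in a survey. Validation studies find that such reporting errors are correlated from year to year [Bound and Krueger, 1991].

For $d=1$, the problem is to recover from $S_1,\dots,S_n$ the conditional moments $m(k;x)=E(X_{i+1}^k\mid X_i=x)$. This is the regression problem with errors in both variables of [Ioannides and Alevizos], with response $Y_i=X_{i+1}$ and response error $\eta_i=\epsilon_{i+1}$. That paper admits dependent errors and has prediction in view. However, it takes the marginal error laws as known and the processes $\{\epsilon_i\}$, $\{\eta_i\}$ as independent, which excludes autoregression.

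In autoregression, dependence among the errors moves the target itself. If the signal is a Gaussian AR(1) with unit variance and coefficient $\lambda$, and the errors are Gaussian with a small lag-one covariance $\gamma_1$, then removing the marginal errors leaves the slope $\lambda+\gamma_1$.

Linear regression with serially correlated measurement errors goes back to [Hannan, 1963] and [Robinson, 1986]. In model (1) with i.i.d. errors of known law, the transition density is estimated in [Lacour, 2008]. The closest earlier work is [Gassiat *et al.*, 2020], which proves identification and consistency for i.i.d. errors of unknown law and a broad class of light-tailed signals. Logarithmic rates follow in [Gassiat *et al.*, 2022]. For related panel models, see [Wilhelm, 2015] and [Arellano *et al.*, 2017]. Serial dependence has been admitted by giving the errors a structure, ARMA in [Hu *et al.*, 2019] and Markov in [Zhou, 2023].

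Here the errors are given no such structure. Let $\lambda$ be the spectral radius of the transition operator on functions of mean zero, and let $\alpha(j)$ be the mixing coefficients of $\{\epsilon_i\}$. We ask only that the errors forget faster than the signal:

$$\alpha(j)=o(\lambda^j). \tag{2}$$

They need not have a density or any moment, their characteristic functions may vanish, and there need be no lag at which they become independent. Theorem 3.1 shows that (2) identifies both laws within each of the classes (A3), (A4), (A5). The first contains the scalar diffusions with discrete spectrum and an exponential moment, sampled at a fixed frequency. The second contains irreversible, non-monotone and unbounded chains. The third consists of monotone chains on $[0,1]$.

The method rests on the observation that, across a long gap, only the slowest mode of the signal survives. This determines certain ratios of Fourier transforms from which the errors have cancelled. The main work is to prove that these ratios, which involve one mode only, determine the whole chain. (For error-free diffusions, the use of one eigenfunction is due to [Hansen *et al.*, 1998].)

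To construct an estimator, call a finite sequence of frequencies $w=(t_1,\dots,t_\ell)$ a *block*. Write $u\circ_jv$ for the block formed by $u$, then $j-1$ zeros, then $v$. Set

$$\Phi_n(w)=\frac1{n-\ell+1}\sum_{i=0}^{n-\ell}\exp\{\mathrm i(t_1S_{i+1}+\dots+t_\ell S_{i+\ell})\}.$$

Let $\varphi_q(w)$ be the characteristic function of $\ell$ consecutive values of the stationary chain with transition density $q$. With the class $\mathcal M(B)$ of (A5) and $J=\lceil\log n/(6\log(12B^3))\rceil$, define

$$T_n(q)=\max_{w,v}\big|\Phi_n(w\circ_Jv)\varphi_q(w)\varphi_q(v)-\Phi_n(w)\Phi_n(v)\varphi_q(w\circ_Jv)\big|. \tag{3}$$

The maximum is over $w=t_1\circ_jt_2$, $1\le j\le J$, and $v=(t_3,t_4)$, with all frequencies in the grid $\{l/n:l\in\mathbb Z,\ |l|\le n^2\}$. This is a long-lag version of the contrast of [Gassiat and Rousseau, 2016]. Let $\hat p_n$ be a measurable minimizer of $T_n$ over $\mathcal M(B)$, to within $1/n$. As in [Roussas, 1969], put

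$$m_n(k;x)=\int_0^1y^k\hat p_n(x,y)\,dy. \tag{4}$$

The estimator uses no information about the errors. Theorem 3.2 gives its almost sure uniform rate, which is polynomial for ordinary smooth errors. We obtain rates only in the monotone class, and do not claim that the exponents are optimal. Nor do we settle identification for arbitrary irreversible chains.

Section 2 contains six lemmas, and Section 3 the main results. The assumptions are collected in the Appendix.

## 2 Some preliminary results

Let $\mu$ be the marginal law and $P$ the transition operator. Functions are complex valued, $(g,h)=\int gh\,d\mu$ is bilinear, and a star on an operator denotes its transpose. We write $e_t$ both for $e^{\mathrm it\cdot x}$ and for multiplication by it. Set

$$M(w)=e_{t_1}Pe_{t_2}\cdots Pe_{t_\ell},\qquad \varphi(w)=(1,M(w)1).$$

Then $M(u\circ_jv)=M(u)P^jM(v)$. The block characteristic functions satisfy $\Phi_S=\varphi\Phi_\epsilon$, and the covariance inequality for bounded variables gives

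$$|\Phi_\epsilon(u\circ_jv)-\Phi_\epsilon(u)\Phi_\epsilon(v)|\le16\alpha(j). \tag{5}$$

Objects of a second model carry a tilde, and a pairing containing a tilde is computed in that model. Two models are *equivalent* if both satisfy (A1), (A2) and give the same law to $\{S_i\}$. A block is *regular* if $\varphi(w)\tilde\varphi(w)\ne0$. For such blocks, put

$$a(w)=\frac{M(w)1}{\varphi(w)},\qquad a^*(w)=\frac{M(w)^*1}{\varphi(w)},\qquad \langle g,h\rangle_w=\frac{(g,M(w)h)}{\varphi(w)}.$$

For $g\in L^2(\mu)$, the exponential moment makes $(g,M(w)1)$ and $(1,M(w)g)$ real analytic in $w$. Hence regular blocks are dense. Also, the functions $a(t)=a^*(t)=e_t/\varphi(t)$, with $t$ in any neighbourhood of $0$, span a dense subspace of $L^2(\mu)$. Let $\Pi$ be the finite-rank spectral projection of $P$ for the eigenvalues of modulus $\lambda$.

**Lemma 2.1.** For equivalent models, $\lambda=\tilde\lambda$, and for all regular $u,v$ and all $j\ge0$,

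$$(a^*(u),P^j\Pi a(v))=(\tilde a^*(u),\tilde P^j\tilde\Pi\tilde a(v)). \tag{6}$$

Moreover, there are non-constant functions $\psi,\chi,\tilde\psi,\tilde\chi$ in the ranges of $\Pi,\Pi^*,\tilde\Pi,\tilde\Pi^*$, respectively, such that for all regular $w$,

$$\langle1,\psi\rangle_w=\langle1,\tilde\psi\rangle_w,\quad \langle\chi,1\rangle_w=\langle\tilde\chi,1\rangle_w,\quad \langle\chi,\psi\rangle_w=\langle\tilde\chi,\tilde\psi\rangle_w. \tag{7}$$

*Proof:* Assume $\lambda\ge\tilde\lambda$, and for the moment let $\tilde\Pi$ refer to the modulus $\lambda$. For $u,v$ near the origin, (5) and (2) give

$$\frac{\Phi_S(u\circ_jv)}{\Phi_S(u)\Phi_S(v)}=(a^*(u),P^ja(v))(1+o(\lambda^j))=1+(a^*(u),P^j\Pi a(v))+o(\lambda^j).$$

Thus the two sides of (6) differ by $o(\lambda^j)$. Their difference is a finite sum of terms $z^j$, $|z|=\lambda$, with coefficients polynomial in $j$. It therefore vanishes for all $j\ge0$. After clearing denominators, analyticity extends (6) to all regular blocks.

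Choose small frequencies $u_0,v_0$ with $(a(u_0),\Pi a(v_0))\ne0$. Set $\psi=\Pi a(v_0)$ and $\chi=\Pi^*a(u_0)$, and likewise in the second model. By (6) all four functions are nonzero, so $\tilde\lambda=\lambda$. They have mean zero, hence are not constant. The first two identities in (7) are cases of (6).

Apply the first identity, with denominators cleared, to $u_0\circ_jw$. It reads $A_j\tilde B_j=\tilde A_jB_j$, where

$$A_j=(a(u_0),P^jM(w)\psi)/\varphi(w),\qquad B_j=(a(u_0),P^ja(w)).$$

We have $B_j\to1$, and $B_j-\tilde B_j=o(\lambda^j)$ by (6). Hence $A_j-\tilde A_j=o(\lambda^j)$. But

$$A_j=\langle1,\psi\rangle_w+(a(u_0),P^j\Pi M(w)\psi)/\varphi(w)+o(\lambda^j).$$

As before, the middle terms agree in the two models for all $j\ge0$. The case $j=0$ is the third identity. ■

**Lemma 2.2.** If two equivalent models satisfy (A3), their chains have the same law up to a translation.

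*Proof:* Let $\Pi_\nu$ be the projection on the eigenspace $H_\nu$, which is $\{0\}$ if $\nu$ is not an eigenvalue. Going down the union of the two spectra, we construct linear bijections $U:H_\nu\to\tilde H_\nu$ that preserve the pairing and satisfy

$$U\Pi_\nu a(v)=\tilde\Pi_\nu\tilde a(v)\quad\text{for all regular }v. \tag{8}$$

The pairing is nondegenerate on each eigenspace, so two spanning families with the same Gram matrix define a bijection preserving it. Take $U1=1$. For $\nu=\lambda$, use (6) with $j=0$, noting that $a^*(u)$ is $a$ evaluated at the reversed block.

Now let $0<\nu<\lambda$, and suppose $U$ is constructed on $H_{>\nu}=\bigoplus_{\theta>\nu}H_\theta$. Call $g,\tilde g$ *matched* if $(g,a(v))=(\tilde g,\tilde a(v))$ for all regular $v$. By (8), each $\xi\in H_{>\nu}$ is matched with $U\xi$.

For a matched pair, a small frequency $t$ and a regular $v$, put

$$A_j(g)=\langle g,P^ja(v)\rangle_t=\sum_{\theta\ge\nu}\theta^j\langle g,\Pi_\theta a(v)\rangle_t+o(\nu^j).$$

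Matching at the block $t\circ_jv$ says that $A_j(g)\tilde A_j(1)=\tilde A_j(\tilde g)A_j(1)$, that is,

$$\{A_j(g)-\tilde A_j(\tilde g)\}A_j(1)=A_j(g)\{A_j(1)-\tilde A_j(1)\}. \tag{9}$$

Here $A_j(1)=(a(t),P^ja(v))\to1$, and the right side is $O(\nu^j)$ by (8). So the coefficients of $\theta^j$, $\theta>\nu$, in $A_j(g)$ and $\tilde A_j(\tilde g)$ agree. This gives

$$\langle g,\xi\rangle_t=\langle\tilde g,U\xi\rangle_t,\qquad \xi\in H_{>\nu}. \tag{10}$$

Divide (9) by $\nu^j$ and let $j\to\infty$. With the symmetric form $C_t$ of (A3), we obtain

$$C_t(g,\Pi_\nu a(v))=\tilde C_t(\tilde g,\tilde\Pi_\nu\tilde a(v)). \tag{11}$$

For $\xi\in H_{>\nu}$, define $G_t\xi\in H_\nu$ by $(G_t\xi,\zeta)=C_t(\xi,\zeta)$ for $\zeta\in H_\nu$. By (11), $G_t\xi$ and $\tilde G_tU\xi$ are matched. We may therefore use such pairs in (10), and find

$$(G_s\xi_1,G_t\xi_2)=C_t(G_s\xi_1,\xi_2)=\tilde C_t(\tilde G_sU\xi_1,U\xi_2)=(\tilde G_sU\xi_1,\tilde G_tU\xi_2).$$

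By (A3)(ii), the two families span $H_\nu$ and $\tilde H_\nu$. Thus $UG_t\xi=\tilde G_tU\xi$ extends $U$ to $H_\nu$, and the matching gives (8). This completes the induction.

Since $\overline{a(v)}=a(-v)$, the map $U$ commutes with conjugation. The eigenfunctions are complete, so $U$ extends to a unitary map with $UP=\tilde PU$. By (10), $Ue_tU^{-1}=r(t)e_t$ for small $t$, where $r=\varphi/\tilde\varphi$. Hence $r(s+t)=r(s)r(t)$ and $|r|=1$ near $0$, so $r(t)=e^{\mathrm ic\cdot t}$ with $c\in\mathbb R^d$. It follows that $\varphi(w)=\tilde\varphi(w)\prod_le^{\mathrm ic\cdot t_l}$ near the origin, and everywhere by analyticity. ■

**Lemma 2.3.** Let $V$ be a stationary diffusion on an interval, reflected at any regular endpoint, with generator $g\mapsto(Ag')'/f$. Here $A$ and the stationary density $f$ are positive and $C^1$ in the interior. Suppose that the generator has discrete spectrum. Let $X_i=V_i$, or $X_i=(V_i,m(V_i))$ with $m$ measurable. If $X_1$ has an exponential moment, then (A1) and (A3) hold.

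*Proof:* We use the following facts of Sturm–Liouville theory; see [Weidmann, 1987]. The eigenvalues $0>-\gamma_1>-\gamma_2>\cdots$ are simple, the $k$th eigenfunction $\psi_k$ has exactly $k$ interior zeros, and

$$W=A(\psi_{k-1}\psi_k'-\psi_k\psi_{k-1}')$$

tends to $0$ at both endpoints. Only (A3)(ii) needs proof. It suffices to show, for $k\ge2$ and $t$ acting on the coordinate $V$, that $C_t(\psi_{k-1},\psi_k)$ does not vanish identically near $0$.

We first recall why $W$ has one sign, as in [Adler, 1994]. We have $W'=-(\gamma_k-\gamma_{k-1})\psi_{k-1}\psi_kf$. Integrating over a nodal interval of $\psi_{k-1}$ shows that $\psi_k$ must vanish inside it, so the zeros interlace strictly. Take both functions positive near the right endpoint. Then $W>0$ at each zero of either function, and $W$ is strictly monotone on the intervals into which these zeros divide the state space. Thus $W>0$ in the interior.

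Suppose that $C_t(\psi_{k-1},\psi_k)=0$ for small $t$. Both functions have mean zero, so $\int e^{\mathrm itx}W'(x)\,dx=O(t^2)$. Put

$$K_T(x)=\int_0^T\Big(1-\frac tT\Big)\frac{\sin tx}t\,dt,\qquad K_T'(x)=\frac{1-\cos Tx}{Tx^2}\ge0.$$

The integral defining $K_T$, and its truncations at $0$, are uniformly bounded. We may therefore interchange integrals, which gives $\int W'K_T=O(T^2)$ as $T\to0$. Integration by parts gives $-\int W'K_T=\int WK_T'\ge cT$ with $c>0$, a contradiction. ■

For chains on the positive half-line with a density $f$, introduce the matrix function

$$F=\begin{pmatrix}F_{00}&F_{01}\\F_{10}&F_{11}\end{pmatrix}=f\begin{pmatrix}1&\psi\\ \chi&\chi\psi\end{pmatrix}.$$

Its determinant is zero, and (7) for single frequencies says that $\tilde f*F=f*\tilde F$. Put

$$\Gamma(y,z)=(\chi(y)-\chi(z))(\psi(y)-\psi(z)).$$

If a signed measure $\kappa$ on $[0,\infty)$ has an atom $c_0$ at $0$ and a density $\rho$ elsewhere, then expanding the determinant gives

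$$\begin{aligned}\det(\kappa*F)(x)={}&c_0f(x)\int_0^x\rho(x-y)\Gamma(x,y)f(y)\,dy\\&+\frac12\int_0^x\!\!\int_0^x\rho(x-y)\rho(x-z)\Gamma(y,z)f(y)f(z)\,dy\,dz.\end{aligned} \tag{12}$$

**Lemma 2.4.** If two equivalent models satisfy (A4) with the same $b$, their chains have the same law.

*Proof:* Say that a function has *order* $s>-1$ if near $0$ it is $x^s$ times an analytic function that is nonzero at $0$. By the beta integral, the convolution of functions of orders $s$ and $s'$ has order $s+s'+1$. The functions of Lemma 2.1 lie in the ranges of the transition operators or their transposes, so they are analytic. Let $q,q'\ge1$ be the orders of $\chi-\chi(0)$ and $\psi-\psi(0)$.

Assume $\tilde\gamma\ge\gamma$, and suppose that $\tilde f$ is not a multiple of $f$ near $0$. For each large $N$, matching powers successively gives a measure $\kappa$ with $\tilde f=\kappa*f+O(x^N)$. Its atom $c_0$ is nonzero exactly when $\tilde\gamma=\gamma$. Its density $\rho$ is a finite sum of powers, with a nonzero leading term $\rho_0x^s$, $s>-1$, that does not depend on $N$.

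Since $f*(\tilde F-\kappa*F)=(\tilde f-\kappa*f)*F$, comparison of orders gives $\tilde F-\kappa*F=O(x^N)$. Hence $\det(\kappa*F)=O(x^{N-1})$.

On the other hand, $x^{-q-q'}\Gamma(xy,xz)$ converges uniformly on $[0,1]^2$ to a nonzero multiple of $(y^q-z^q)(y^{q'}-z^{q'})$, which is positive for $y\ne z$. So the second term in (12) is asymptotic to a nonzero multiple of $x^{2\gamma+q+q'+2(s+1)}$. If $c_0\ne0$, the first is asymptotic to a nonzero multiple of the larger quantity $x^{2\gamma+q+q'+s+1}$. In either case we have a contradiction for large $N$.

Thus $\tilde f$ is a multiple of $f$ near $0$, hence on $(0,b)$, and so $\tilde f=f$. Then $f*(\tilde F-F)=0$ yields $\tilde\chi=\chi$.

Fix a small $\tau$ and put $\pi=f\,Pe_\tau$, so that $\int\pi=\varphi(\tau)\ne0$. The second identity in (7), for the blocks $(t,\tau)$, gives

$$\int_0^x\{\chi(y)-\chi(x-y)\}\pi(y)\tilde\pi(x-y)\,dy=0.$$

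If $\pi,\tilde\pi$ have orders $s,s'$, the leading coefficient on the left is a nonzero multiple of

$$\int_0^1\{y^q-(1-y)^q\}y^s(1-y)^{s'}dy.$$

Symmetrizing under $y\mapsto1-y$ shows that this vanishes only for $s=s'$. The equation also holds with $\tilde\pi-c\pi$ in place of $\tilde\pi$. Choosing $c$ to cancel the leading term, we conclude that $\tilde\pi=c\pi$. Integration gives $c=1$. Hence $\varphi(t,\tau)=\tilde\varphi(t,\tau)$ near the origin, and the laws of $(X_1,X_2)$ agree. ■

In the next two lemmas, $c,C$ are positive constants, uniform over $\mathcal M(B)$, whose values may change.

**Lemma 2.5.** Under (A5), Assumption (A1) holds, with $(12B^3)^{-1}\le\lambda\le1-1/B$. There are real eigenfunctions $P\psi=\lambda\psi$, $P^*\chi=\lambda\chi$ with $C^3$ norms at most $C$, with $\psi',\chi'\ge c$, and with $(\chi,\psi)=1$. For some $\omega_0=\omega_0(B)<1$ and all $j\ge1$,

$$\|P^jg-(1,g)-\lambda^j(\chi,g)\psi\|_\infty\le C(\omega_0\lambda)^j\|g\|_{L^2(\mu)}. \tag{13}$$

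*Proof:* For $g\in C^1$ we have $(Pg)'=Kg'$, where, with $s=\partial_x\log p$,

$$K(x,y)=\int_y^1\partial_xp(x,z)\,dz=\int_0^y\!\!\int_y^1\{s(x,z')-s(x,z)\}p(x,z)p(x,z')\,dz'dz.$$

Thus $y(1-y)/(2B^3)\le K(x,y)\le Cy(1-y)$. For a kernel between two positive multiples of a fixed weight, the theorem of [Birkhoff, 1957] gives an eigenvalue $\lambda>0$, an eigenfunction $h$ with $c\le h\le C$, and a bounded functional $l$ such that

$$K^jg=\lambda^jl(g)h+O((\omega_0\lambda)^j\|g\|_\infty).$$

The constants depend only on the weight and the two bounds. Evaluating $Kh=\lambda h$ at a minimum point of $h$ gives $\lambda\ge(12B^3)^{-1}$.

Let $\psi$ be the primitive of $h$ with mean zero. Then $P\psi=\lambda\psi$, which bounds $\psi$ in $C^3$. Since $p\ge1/B$, $P$ contracts oscillations by the factor $1-1/B$, so $\lambda\le1-1/B$. Integrating $(P^jg)'=K^{j-1}(Pg)'$ gives (13), with some functional in place of $(\chi,g)$. In particular, $\lambda$ is the spectral radius in (A1). The operator $P$ is compact because its kernel is bounded.

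The reversed chain has transition density $f(x)p(x,y)/f(y)$, with the same mixed logarithmic derivative. The same argument therefore produces $\chi$. As both functions increase at a rate bounded below, $(\chi,\psi)\ge c$, and we may normalize. Pairing the expansion with $\chi$ identifies the functional. ■

Write $N(w)=(1,M(w)\psi)$, $L(w)=(\chi,M(w)1)$ and $Q(w)=(\chi,M(w)\psi)$. Define

$$\begin{aligned}d_1(t)&=(N\tilde\varphi-\tilde N\varphi)(t),\\ d_2(t)&=(Q\tilde\varphi-\tilde Q\varphi+N\tilde L-\tilde NL)(t),\\ d_3(t,\tau)&=(L\tilde\varphi-\tilde L\varphi)(t,\tau).\end{aligned}$$

**Lemma 2.6.** Let $p,\tilde p\in\mathcal M(B)$. Take the eigenfunctions of Lemma 2.5, and multiply $\tilde\psi$ by a complex number $z_0\ne0$ and $\tilde\chi$ by $1/z_0$. If $|d_1|,|d_2|,|d_3|\le\delta\le1$ everywhere, then

$$\|\tilde p-p\|_\infty\le C\delta^{c_*}.$$

Here $c_*>0$ is absolute, and $C$ depends only on $B$ and on a bound for $|z_0|+|z_0|^{-1}$.

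*Proof:* Call a quantity *small* if it is at most $C$ times an absolute positive power of $\delta$. We use two standard facts.

- (I) A function that is uniformly small and bounded in $C^{k+1}$ is small in $C^k$.
- (V) If $g$ is bounded in $C^3[0,1]$ and $g(0)\ge c$, the Volterra operator $h\mapsto(g*h)'=g(0)h+g'*h$ has a uniformly bounded inverse on $C^0$, $C^1$ and $C^2$.

Integration by parts gives

$$|d_1|+|d_2|\le C(1+|t|)^{-2},\qquad |d_3|\le C(1+|t|)^{-2}(1+|\tau|)^{-2}. \tag{14}$$

So $d_3(\cdot,0),d_1,d_2,d_3$ have $L^1$ norms $O(\delta^{1/4})$, and their inverse transforms $D_0,D_1,D_2,D_3$ are uniformly small. On $[0,1]$, or on $[0,1]^2$, these are sums of convolutions bounded in $C^3$. By (I), they are small in $C^2$ there.

*Step 1: the marginal density and $\chi$.* By (V), there is a measure $\kappa$, with atom $c_0=\tilde f(0)/f(0)$ and density $\rho$ bounded in $C^2$, such that $\tilde f=\kappa*f$ on $[0,1]$. Put $R=\tilde F-\kappa*F$. Then $R_{00}=0$ and

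$$f*R_{10}=-D_0,\qquad f*R_{01}=-D_1,\qquad f*R_{11}=F_{01}*R_{10}-F_{10}*R_{01}-D_2.$$

By (V), first $R_{10},R_{01}$ and then $R_{11}$ are small in $C^1$. Since $\det\tilde F=0$, the function $\mathcal D=\det(\kappa*F)$ is small in $C^1$.

The function $H(y,z)=f(y)f(z)\Gamma(y,z)/(y-z)^2$ is bounded in $C^1$, and (12) can be written

$$\mathcal D(x)=\frac12\iint_{[0,x]^2}(r-s)^2H(x-r,x-s)\,\kappa(dr)\kappa(ds).$$

Differentiating, and using $(r-s)^2\le r^2+s^2$, we get

$$\mathcal D'(x)=\rho(x)f(0)\,\big(\kappa*[\Gamma(0,\cdot)f]\big)(x)+O\Big(\int_0^xr^2|\rho(r)|\,dr\Big).$$

Now $\Gamma(0,\cdot)f$ is a linear combination of the entries of $F$. Up to a small error, its convolution with $\kappa$ is therefore $(\tilde\chi-\chi(0))(\tilde\psi-\psi(0))\tilde f$. As $R(0)$ is small, so are $\tilde\chi(0)-\chi(0)$ and $\tilde\psi(0)-\psi(0)$. The convolution is thus within a small error of $\tilde\Gamma(0,x)\tilde f(x)\ge cx^2$. Since $\rho$ is bounded,

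$$x^2|\rho(x)|\le\text{small}+C\int_0^xr^2|\rho(r)|\,dr.$$

By Gronwall's inequality $x^2|\rho(x)|$ is small. Together with boundedness, this makes $\int_0^1|\rho|$ small. Both densities integrate to one, so $c_0-1$ is small. Consequently $\tilde f-f$ and $\tilde\chi-\chi$ are uniformly small.

*Step 2: the transitions.* Put $f_2(x,y)=f(x)p(x,y)$. Replacing $\tilde\chi$ by $\chi$ in $D_3$, we see that

$$\mathcal E(s,\cdot)=\int_0^s\{\chi(s-x)-\chi(x)\}\,f_2(s-x,\cdot)*\tilde f_2(x,\cdot)\,dx$$

is uniformly small on $[0,1]^2$. By (I), it is small in $C^2$.

By (V), choose a measure $\kappa_1$, with atom $c_1$ and density $\rho_1$ bounded in $C^2$, such that $\tilde f_2(0,\cdot)=\kappa_1*f_2(0,\cdot)$ on $[0,1]$. Set

$$\Delta(x,\cdot)=\tilde f_2(x,\cdot)-\kappa_1*f_2(x,\cdot),\qquad u(x)=\sup_{0\le y\le1}|\Delta(x,y)|,\qquad I(s)=\int_0^su.$$

Then $u(x)\le Cx$. By antisymmetry under $x\mapsto s-x$, we may replace $\tilde f_2$ by $\Delta$ in $\mathcal E$.

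Let $V_x$ be the operator $h\mapsto(f_2(x,\cdot)*h)'$ on $C[0,1]$, and $V_x'$ its derivative in $x$. Then

$$\begin{aligned}\partial_1\partial_2\mathcal E(s,\cdot)={}&-\{\chi(s)-\chi(0)\}V_0\Delta(s,\cdot)\\&+\int_0^s\big[\chi'(s-x)V_{s-x}+\{\chi(s-x)-\chi(x)\}V_{s-x}'\big]\Delta(x,\cdot)\,dx.\end{aligned}$$

Apply $V_0^{-1}$. The operator in brackets then has norm at most $\chi'(0)+Cs$. Also $\chi(s)-\chi(0)$ is at least $cs$ and equals $s\chi'(0)+O(s^2)$. Hence, for a small $\delta_1$,

$$u(s)\le\frac{\delta_1}s+\Big(\frac1s+C\Big)I(s),\qquad\text{so that}\qquad\Big(\frac Is\Big)'\le\frac{\delta_1}{s^2}+C\,\frac Is.$$

For $s\le\delta_1^{1/2}$, both $u(s)$ and $I(s)/s$ are $O(\delta_1^{1/2})$. Gronwall's inequality, started at $s=\delta_1^{1/2}$, gives the same bound on the rest of $[0,1]$. Thus $\Delta$ is small.

Integrate $\Delta$ over $x$. By stationarity $\tilde f-\kappa_1*f$ is small, and by Step 1 so is $(c_1-1)f+\rho_1*f$. Its value at $0$ shows that $c_1-1$ is small. Then (I) and (V) show that $\rho_1$ is small. Hence $\tilde f_2-f_2$ is small, and so is $\tilde p-p$. ■

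## 3 Main Results

### 3.1 Theorem

Let two models of the form (1) satisfy (A1) and (A2). Suppose that both chains satisfy (A3), or both satisfy (A4) with the same $b$, or both satisfy (A5). If the observed processes have the same law, then for some $c\in\mathbb R^d$,

$$\{\tilde X_i\}\overset{\mathcal L}=\{X_i+c\},\qquad\{\tilde\epsilon_i\}\overset{\mathcal L}=\{\epsilon_i-c\}.$$

In the last two cases, or if both error processes have mean zero, $c=0$.

*Proof:* For the chains, the first two cases are Lemmas 2.2 and 2.4. In the third, take one $B$ for both models. By (13), the functions in Lemma 2.1 are multiples of those in Lemma 2.5. Rescale the pairs $\psi,\tilde\psi$ and $\chi,\tilde\chi$ so that $\psi,\chi$ are normalized. Then (7) at $w=0$ gives $(\tilde\chi,\tilde\psi)=1$, as Lemma 2.6 requires. By (7) and continuity, $d_1=d_2=d_3=0$, so $\tilde p=p$.

Finally, $\Phi_\epsilon=\Phi_S/\varphi$ on a dense set of blocks, which determines the law of the errors. ■

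*Remark 1.* The theorem also covers regression with errors in both variables. Let $V$ be a diffusion as in Lemma 2.3, and suppose we observe $V_i+\epsilon_i$ and $Z_i=m(V_i)+\eta_i$, where $\eta_i$ includes any equation error. Assume that $(V_i,m(V_i))$ has an exponential moment and that $\{(\epsilon_i,\eta_i)\}$ is centred and satisfies (A2). Then $m$ is identified almost everywhere within this class. The two errors may be dependent on each other as well as over time.

*Remark 2.* Condition (2) cannot be weakened to $O(\lambda^j)$. Two independent Gaussian AR(1) processes with coefficient $\lambda$ have mixing coefficients $O(\lambda^j)$, and their sum is a process of the same kind. One may regard either a summand or the whole sum as the signal.

### 3.2 Theorem

Under (A2), (A5) and (A6)(i), there is an absolute $c>0$ such that

$$\sup_{k\ge1}\sup_{x\in[0,1]}|m_n(k;x)-m(k;x)|\le\|\hat p_n-p\|_\infty=O\big((\log n)^{-c}\big),\quad\text{a.s.}$$

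If (A6)(ii) also holds, then for some $c'=c'(B,\omega)>0$,

$$\|\hat p_n-p\|_\infty=O\big(n^{-c'/(1+\beta)}\big),\quad\text{a.s.}$$

*Proof:* The first inequality is immediate from (4). We may assume $\omega\ge\omega_0$. A tilde now refers to $\hat p_n$. Multiplicative constants may depend on the law of the errors.

*Step 1: sampling error.* For a centred real process bounded by $2$, with mixing coefficients $\alpha_*$, Theorem 1.3 of [Bosq, 1998] bounds the probability that the mean of $n$ terms exceeds $x$ in absolute value by

$$4e^{-x^2q/32}+22(1+8/x)^{1/2}q\,\alpha_*(\lfloor n/2q\rfloor),\qquad1\le q\le n/2.$$

The chain is geometrically mixing and independent of the errors, so $\{S_i\}$ is geometrically mixing. The blocks in (3) have length $O(\log n)$, and there are polynomially many. Take $x=n^{-1/3}$ and $q=\lfloor n^{3/4}\rfloor$. By the Borel–Cantelli lemma, $\Phi_n-\Phi_S=O(n^{-1/3})$ a.s., uniformly over these blocks. The rest of the proof is deterministic.

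*Step 2: the slow mode.* By (5), $T_n(p)=O(\alpha(J)+n^{-1/3})$, so the same bound holds for $T_n(\hat p_n)$. By (13),

$$\varphi(w\circ_Jv)=\varphi(w)\varphi(v)+\lambda^JN(w)L(v)+O((\omega\lambda)^J),$$

and likewise with tildes. Also $\lambda^J\ge cn^{-1/6}$. Put $\delta_n=\omega^J+n^{-1/6}$. Using (5) once more, we get for all blocks in (3)

$$|\Phi_\epsilon(w)\Phi_\epsilon(v)|\,\big|\lambda^J(N\tilde\varphi)(w)(L\tilde\varphi)(v)-\tilde\lambda^J(\tilde N\varphi)(w)(\tilde L\varphi)(v)\big|\le C\delta_n\max(\lambda,\tilde\lambda)^J. \tag{15}$$

Choose $t_0\in(0,1]$ such that $|\Phi_\epsilon(t,\tau)|\ge1/2$ for $|t|,|\tau|\le t_0$, and a grid point $u_0\in[t_0/2,t_0]$. We have $|\varphi(u_0)|\ge\cos1$ and

$$\operatorname{Im}N(u_0)=\operatorname{Cov}(\psi(X_1),\sin u_0X_1)\ge c,$$

because both functions have derivatives bounded below. The same holds for $L$, and with tildes.

Use (15) with $v=(u_0,0)$. The choice $w=(0,u_0)$ shows that $\tilde\lambda^J/\lambda^J$ is bounded above and below for large $n$. The choice $w=(u_0,0)$ multiplies the two terms by $\lambda$ and $\tilde\lambda$, respectively. Comparing the two gives $\tilde\lambda-\lambda=O(\delta_n)$. Hence

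$$\tilde\lambda^j=\lambda^j(1+O(J\delta_n)),\qquad j\le J.$$

Choose $z_0$ in Lemma 2.6 so that $(\tilde L\varphi)(u_0)=(L\tilde\varphi)(u_0)$. Then $|z_0|$ is bounded above and below, and (13) and (15) are unchanged. With $v=(u_0,0)$, (15) becomes

$$|\Phi_\epsilon(w)|\,|(N\tilde\varphi-\tilde N\varphi)(w)|\le CJ\delta_n. \tag{16}$$

In particular, $|\Phi_\epsilon d_1|\le CJ\delta_n$ on the grid. Using this at $u_0$, and (15) with $w=(0,u_0)$, we also get $|\Phi_\epsilon d_3|\le CJ\delta_n$ on the grid.

Next take $w=u_0\circ_jt$, and put $b_j=\lambda^jN(u_0)/\varphi(u_0)$. By (13),

$$\frac{\varphi(w)}{\varphi(u_0)}=\varphi(t)+b_jL(t)+O((\omega\lambda)^j),\qquad\frac{N(w)}{\varphi(u_0)}=N(t)+b_jQ(t)+O((\omega\lambda)^j).$$

These expansions also hold with tildes and the same $b_j$, with a further error $O(J\delta_n)$. Therefore

$$\frac{(N\tilde\varphi-\tilde N\varphi)(w)}{\varphi(u_0)\tilde\varphi(u_0)}=d_1(t)+b_jd_2(t)+O\big(\lambda^{2j}+(\omega\lambda)^j+J\delta_n\big).$$

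By (5), (16) and $|b_j|\ge c\lambda^j$,

$$|\Phi_\epsilon(t)d_2(t)|\le C(J\delta_n\lambda^{-j}+\omega^j+\lambda^j).$$

Take $j\le J$ to be the integer part of a sufficiently small multiple of $\log n$. Then, for some $a=a(B,\omega)\in(0,1)$,

$$|\Phi_\epsilon d_l|\le Cn^{-a}\quad\text{on the grid},\qquad l=1,2,3. \tag{17}$$

*Step 3: removal of $\Phi_\epsilon$.* Each $d_l$ is uniformly Lipschitz. By (14), it is $O(1/T)$ at distance at least $T$ from the origin. Under (A6)(ii), (17) thus gives

$$\|d_l\|_\infty\le C(T^\beta n^{-a}+1/T),\qquad1\le T\le n.$$

Take $T=n^{a/(1+\beta)}$ and apply Lemma 2.6. This proves the polynomial rate.

Without (A6)(ii), we still have $|d_l|\le Cn^{-a}$ within distance $t_0$ of the origin. We extrapolate by polynomials, in the spirit of [Meister, 2007]. Along any line through the origin, the $k$th derivative of $d_l$ is bounded by $C3^k$, since $D_l$ is bounded and supported in $[0,2]$ or $[0,2]^2$. Lagrange interpolation at $k$ equally spaced points of $[-t_0,t_0]$ gives, within distance $T\ge1$ of the origin,

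$$|d_l|\le(CT)^kn^{-a}+C(6T)^k/k!.$$

Take $k=\lceil(\log n)^{1/2}\rceil$ and $T=k/50$. Together with (14), this gives $\|d_l\|_\infty=O((\log n)^{-1/2})$, and Lemma 2.6 completes the proof. ■

The last result, which concerns the class (A3), shows that the gap between the two mixing rates limits the attainable exponent. This is so even for a one-parameter signal and a known marginal error law.

### 3.3 Proposition

Let $0<r<\lambda<1$ and $\theta=\log\lambda/\log r$. Consider Gaussian AR(1) signals with unit variance and coefficient in $[\lambda,1)$, and stationary Gaussian errors with $N(0,1)$ marginals and $\alpha(j)\le r^j$. There is $c>0$ such that, for large $n$, every estimator of the coefficient errs by at least $cn^{-(1-\theta)/2}/\log n$, with probability at least $1/4$, in one of these models.

*Proof:* Put $\ell=\lceil\log n/(2\log(1/r))\rceil$ and $h=c_0(r/\lambda)^\ell/\ell$, with $c_0$ small. The first model has coefficient $\lambda$ and i.i.d. errors. The second has coefficient $\lambda+h$, and error autocovariances $\gamma_j=\lambda^j-(\lambda+h)^j$ for $1\le j\le\ell$ and $\gamma_j=0$ for $j>\ell$.

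We have $|\gamma_j|\le Cc_0r^j$, so $1+2\sum_j\gamma_j\cos jx\ge1/2$ and the second error process exists. For a Gaussian process, $\alpha(j)$ is at most the maximal linear correlation between past and future [Kolmogorov and Rozanov, 1960]. Here this is at most $2\sum_{l\ge j}|\gamma_l|\le r^j$.

The autocovariances of $\{S_i\}$ in the two models agree up to lag $\ell$. The remaining differences have sum of squares $O(h^2\ell^2\lambda^{2\ell})=O(c_0^2/n)$. The two $n\times n$ covariance matrices thus differ by $O(c_0)$ in Frobenius norm, and their eigenvalues are at least $1/2$. For small $c_0$, the total variation distance between the models is therefore at most $1/2$. Any estimator then errs by at least $h/2$ with probability at least $1/4$ in one of them. Finally, $h$ has the order $n^{-(1-\theta)/2}/\log n$. ■

## 4 Appendix

Assumptions (A3), (A4) and (A5) are alternatives. Assumption (A6) is needed only for rates.

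**Assumption (A1)**

(i) $\{X_i\}$ is a strictly stationary Markov chain in $\mathbb R^d$ with marginal law $\mu$, and $Ee^{c|X_1|}<\infty$ for some $c>0$.

(ii) The operator $Pg(x)=E(g(X_2)\mid X_1=x)$ is compact on $L^2(\mu)$. Its spectral radius $\lambda$ on the functions of mean zero satisfies $0<\lambda<1$.

**Assumption (A2)**

(i) $\{\epsilon_i\}$ is strictly stationary and independent of $\{X_i\}$.

(ii) Its strong mixing coefficients satisfy $\alpha(j)=o(\lambda^j)$.

**Assumption (A3)** (reversible chains)

(i) $P$ is self-adjoint, nonnegative and injective, with eigenspaces $H_\nu$.

(ii) Put $C_t(g,h)=\langle g,h\rangle_t-\langle g,1\rangle_t\langle1,h\rangle_t$. If $\nu<\lambda$, $\zeta\in H_\nu$, and $C_t(\xi,\zeta)=0$ for all $\xi\in H_{>\nu}$ and all $t$ in some neighbourhood of $0$, then $\zeta=0$.

Part (ii) says that every mode interacts with a slower one. It excludes a signal that contains an independent fast coordinate, which could not be told from an error. Lemma 2.3 verifies it for scalar diffusions.

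**Assumption (A4)** (analytic chains)

(i) $X_i$ takes values in $(0,b)$, with $0<b\le\infty$ given. Its density is $f(x)=x^\gamma f_0(x)$, where $\gamma>-1$ is unknown and $f_0$ is positive and real analytic on $[0,b)$.

(ii) For every $g\in L^2(\mu)$, the functions $Pg$ and $P^*g$ have real analytic versions on $[0,b)$.

This holds for every positive analytic transition density on $[0,1]^2$. It also holds for $X_{i+1}=m(X_i)\xi_{i+1}$, with i.i.d. gamma innovations of mean one and shape $a$, whenever $m$ is analytic on $[0,\infty)$ and bounded away from $0$ and $\infty$. Indeed, with $M=\sup m$,

$$p(x,y)\le Cy^{a-1}e^{-ay/M},\qquad f(y)\ge cy^{a-1}e^{-1.1ay/M}.$$

So $P$ is Hilbert–Schmidt, and analyticity follows from that of convergent Laplace transforms.

**Assumption (A5)** (monotone chains)

$X_i$ takes values in $[0,1]$, and its transition density $p$ belongs, for some $B>1$, to the class $\mathcal M(B)$ defined by

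$$\|p\|_{C^3([0,1]^2)}\le B,\qquad p\ge1/B,\qquad\partial_x\partial_y\log p\ge1/B.$$

In Theorem 3.2, such a $B$ is known. An example is $p(x,y)\propto\exp\{-(y-g(x))^2/2\sigma^2\}$ on $[0,1]^2$, with $g\in C^3$ and $g'>0$.

**Assumption (A6)**

(i) $\alpha(j)\le C(\omega\lambda)^j$ for some $C<\infty$ and $0<\omega<1$.

(ii) $|\Phi_\epsilon(t,\tau)|\ge c(1+|t|+|\tau|)^{-\beta}$ for some $c>0$, $\beta\ge0$ and all $t,\tau$.

None of these constants is known. Both parts hold, for example, if each error repeats the preceding one with probability $r<\lambda$ and is otherwise a fresh Laplace variable.
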